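# Robust NAS as maximum flow: a min-cut law of robustness for neural architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust neural architecture search (NAS) looks for the architecture that withstands the strongest attack after adversarial training. Existing guarantees describe an architecture by its infinite-width kernel or by its parameter count. Neither sees how layers of different widths are wired together. In this work, we determine the effect of the wiring. Regard the architecture as a flow network in which a layer passes one unit per neuron and absorbs one unit per $N$ outgoing weights, and let $\Lambda$ be the maximum flow. For $N$ Gaussian examples and arithmetic of logarithmic precision, we prove that the largest $\ell_2$ radius at which the architecture can classify them robustly is $\sqrt\Lambda$, up to polylogarithmic factors. This holds for every directed acyclic graph of fully-connected layers, of any depth, once the widths and $\Lambda$ exceed a polylogarithmic floor. The upper bound allows arbitrary activations, and ReLU attains it. Hence one maximum-flow computation ranks architectures without training them. Networks with essentially the same parameter count and the same limiting kernel can differ in robust radius by nearly the square root of the input dimension.

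## 1 Introduction

Architecture has a visible effect on the outcome of adversarial training (Madry et al., 2018). Densely connected cells tend to be more robust (Guo et al., 2020), while capacity in the last stage of a network does not help (Huang et al., 2021). Measuring such effects is expensive: Wu et al. (2024) spent about 107k GPU hours to adversarially train the 6,466 architectures of one search space.

One would therefore like to read robustness off the architecture. Wu et al. (2024) pursue this with neural tangent kernels (NTKs) at perturbed inputs. Their bounds are one-sided, so they cannot show that one architecture is worse than another. They also require every layer to be very wide, whereas a search is mostly about where to spend limited capacity. At finite size, the law of robustness (Bubeck and Sellke, 2021) gives a necessary number of parameters, but treats all parameters alike. Two questions remain. *Which parameters of a given architecture contribute to robustness?* *Is there a train-free score that bounds the attainable robustness from both sides?*

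We answer both questions in the random-data model of the law of robustness. Our contributions are as follows:

- We define a score $\Lambda$, the value of a maximum flow on the graph of the architecture. It needs only the widths, the wiring and the number of examples.
- We prove that every cut limits the robust radius, for all weights and all activations (Theorem 1). Parameters behind a narrow layer do not help, even when a skip connection bypasses that layer and they feed back into the wide path.
- We prove that every flow can be turned into a robust ReLU network with the given wiring (Theorem 2). The two bounds match up to polylogarithmic factors.
- We derive a threshold for the robust test error of multi-objective adversarial training, and matching bounds for convolutional networks (CNNs) and for data with a power-law spectrum (Corollaries 1–3).

## 2 Related work

**Laws of robustness.** Bubeck et al. (2021) conjectured a trade-off between size and robustness, and Bubeck and Sellke (2021) proved it for polynomially bounded weights. Recent versions cover discontinuous classifiers (von Berg et al., 2026), two-layer networks with arbitrary weights (Shmalo, 2026) and log-concave inputs (Peter, 2026). These are necessary conditions on total size. They correspond to the empty cut in Theorem 1. Bombari et al. (2023) show that size need not suffice for trained random-feature models.

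**Memorization.** Without an adversary, the capacity of a sufficiently wide layered network is its number of connections, up to logarithms (Vershynin, 2020). Bottlenecks enter the count of threshold functions by Baldi and Vershynin (2019). With an adversary, Egosi et al. (2025) bound the required width, and Kim et al. (2025) bound the required parameter count. Both choose the architecture to suit the construction, and their width obstructions concern the first, linear layer. We know of no earlier two-sided characterization for a prescribed graph of layers.

**Techniques.** Combining isoperimetry with a union bound follows Bubeck and Sellke (2021). Freezing all values on a cut adapts the rectangle argument of communication complexity (Yao, 1979). Our construction draws on random Fourier features (Rahimi and Recht, 2007), randomized rounding (Raghavan and Thompson, 1987) and voting over input blocks (Levine and Feizi, 2020). Placing a random layer before a memorizing layer also appears in Vershynin (2020). Lui et al. (2018) applied waist inequalities to dimensionality reduction.

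## 3 The flow score

We first define the search space and the score, and then evaluate the score on examples.

### 3.1 Construction of the score

**Search space.** An architecture is a directed acyclic graph whose nodes are layers. Layer $0$ is the input and has width $m_0=d$. There is at least one hidden layer, and all layers are reachable from $0$. A hidden layer $v$ has width $m_v$ and computes

$$
h_v=\sigma_v\Big(\mathbf b_v+\sum_{u\to v}W_{uv}h_u\Big)+\alpha_v h_{u(v)},\qquad h_0=x. \tag{1}
$$

The activation $\sigma_v$ and the bit $\alpha_v\in\{0,1\}$ belong to the architecture. If $\alpha_v=1$, then $u(v)$ is a hidden in-neighbor of width $m_v$, and we call the last term a *shortcut*. The output $f(x)$ is a trainable linear functional of the layers that have no outgoing edge.

Chains give the residual networks searched by Wu et al. (2024), with biases added. General graphs also allow parallel branches and trainable skip connections of any length. Put

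$$
P_u=m_u\sum_{v:\,u\to v}m_v,\qquad P=\sum_uP_u .
$$

The total number of parameters is $\Theta(P)$.

**Definition 1 (Flow score).** For a set $U$ of layers, let $R_U$ be the set of layers reachable from $0$ by a path that avoids $U$, endpoints included. For $N$ examples, the score is

$$
\Lambda=\min_U\Big\{\sum_{v\in U}m_v+\frac1N\sum_{u\in R_U}P_u\Big\}. \tag{2}
$$

A *flow* assigns amounts $\phi_{uv}\ge0$ to edges and absorbed amounts $\delta_u\ge0$ to layers. The throughput of $u$ is $\phi_u=\delta_u+\sum_{u\to v}\phi_{uv}$, and at a hidden layer it must equal the inflow. The value of the flow is $\sum_u\delta_u$. A flow is *feasible* if

$$
\phi_u\le m_u,\qquad \delta_u\le P_u/N\qquad\text{for all }u.
$$

The largest value of a feasible flow is $\Lambda$. To see this, replace each layer $u$ by an arc of capacity $m_u$, join the head of that arc to a sink with capacity $P_u/N$, and apply the max-flow min-cut theorem (Ford and Fulkerson, 1956).

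### 3.2 Examples

**Chains.** With $L$ hidden layers of width $m$,

$$
\Lambda=\min\Big\{d,\ m+\frac{dm}N,\ \frac{dm+(L-1)m^2}{N}\Big\}.
$$

Depth stops helping once $(L-1)m$ reaches $N$.

**Effect of wiring.** Let $N=d^2$, $m=d^{3/2}$ and $w=\lceil\log^6d\rceil$. Table 1 compares five chains, three of which have one extra edge. Its last column follows from Theorems 1 and 2.

*Table 1: Architectures with $P=(1+o(1))d^3$. The parameter count alone permits radius of order $\sqrt d$ in every row.*

| Widths of layers 1–5 | Extra edge | $\Lambda$ | Robust radius |
|---|---|---|---|
| $d,w,m,m,d$ | none | $\Theta(w)$ | $\tilde\Theta(1)$ |
| $d,w,m,m,d$ | $1\to5$ | $\Theta(w)$ | $\tilde\Theta(1)$ |
| $d,w,m,m,d$ | $1\to4$ | $\Theta(\sqrt d)$ | $\tilde\Theta(d^{1/4})$ |
| $d,w,m,m,d$ | $1\to3$ | $d$ | $\tilde\Theta(\sqrt d)$ |
| $d,m,m,d,w$ | none | $d$ | $\tilde\Theta(\sqrt d)$ |

In the first three rows the minimum cut is $U=\{2\}$. In the second row a path of width $d$ joins the input to the output, yet it gains nothing. The first and last rows have the same depth and activation, so their infinite-width NTKs coincide.

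## 4 Robustness guarantees under NAS

Section 4.1 fixes the model, Section 4.2 states the matching bounds, and Section 4.3 gives their consequences.

### 4.1 Problem setting

Let $S=N+P$ and $\lambda=\lceil\log_2S\rceil$. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Data).** The inputs $x_1,\dots,x_N$ are independent with law $\gamma=\mathcal N(0,I_d)$. The labels $y_i\in\{\pm1\}$ are fixed in advance, and half of them are positive.

**Assumption 2 (Precision).** All parameters lie in $\mathbb Q_b=2^{-b}\mathbb Z\cap[-2^b,2^b]$, where $b\ge\lambda$. The input, each layer (1) and the output are rounded coordinatewise to $\mathbb Q_b$.

**Remarks:** *a)* Inputs have norm about $\sqrt d$. To compare with unit-norm inputs, divide all radii by $\sqrt d$. *b)* Real weights and exact arithmetic are discussed after Theorem 1.

**Definition 2 (Robust radius).** A network is *$\rho$-robust* at $(x,y)$ if $yf(z)>0$ whenever $\|z-x\|_2\le\rho$. The robust radius $\rho_*$ of an architecture is the supremum of the radii $\rho$ for which some choice of weights is $\rho$-robust at three quarters of the examples.

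### 4.2 Matching bounds

The first theorem says that an attack of radius about $\sqrt\Lambda$ makes the network constant. The proof is in Appendix A.

**Theorem 1 (Cuts limit robustness).** *Fix an architecture with arbitrary activations, and $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, the following holds with probability at least $1-e^{-N}$. For every choice of weights there is a number $o$ such that, for all but $\varepsilon N$ indices $i$, some $z_i$ satisfies*

$$
f(z_i)=o,\qquad \|z_i-x_i\|^2\le Cb(\Lambda+1)/\varepsilon .
$$

*In particular, the robust accuracy at this radius is at most $1/2+\varepsilon$.*

**Remarks:** *a)* Each $\sigma_v$ may be any map of $\mathbb R^{m_v}$ to itself. *b)* Consider instead exact arithmetic, depth $L$, and a number $B\ge1$ that bounds the real weights, the Lipschitz constants of the activations and their values at zero. On inputs of norm at most $S^2$, rounding with $b=O(L\log(SB))$ changes the output by less than one. Theorem 1 with this $b$ therefore limits robust classification with margin one.

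For a true bottleneck, the width term needs no assumption on precision.

**Proposition 1.** *Fix a family of at most $e^H$ continuous encoders $\Psi:\mathbb R^d\to\mathbb R^K$, where $K\le d$. With probability at least $1-e^{-N}$, each encoder has a fiber $\Psi^{-1}(o)$ within distance $\sqrt K+\sqrt{2(2+H/N)/\varepsilon}$ of all but $\varepsilon N$ of the inputs.*

The second theorem shows that cuts are the only obstruction. The proof is in Appendix B.

**Theorem 2 (Flows give robustness).** *Fix a ReLU architecture with any pattern of shortcuts. Suppose that all widths are at least $C\lambda^3$, that $\Lambda\ge C\lambda^5$, and that $b\ge C\lambda$. Under Assumptions 1 and 2, with probability at least $1-1/S$ there are weights such that*

$$
y_if(z)\ge S\qquad\text{for all }i\text{ and all }z\text{ with }\|z-x_i\|^2\le c\Lambda/\lambda^5 .
$$

With $b=\Theta(\lambda)$, the two theorems give the **min-cut law of robustness**:

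$$
\frac{c\,\Lambda}{\log^5S}\ \le\ \rho_*^2\ \le\ C\,\Lambda\log S. \tag{3}
$$

**Remarks:** *a)* The flow has a concrete meaning. One unit is an input coordinate that travels, one neuron per layer, to about $N$ weights that compare it with the stored examples. The adversary must corrupt a constant fraction of the coordinates that arrive. *b)* No activation improves on ReLU by more than a polylogarithmic factor. The same holds for shortcuts, which run parallel to existing edges. New edges can change the radius polynomially. *c)* If all widths are at least $C\lambda^5$ and $P\ge CN\lambda^5$, then $\Lambda\ge C\lambda^5$. All such architectures reach clean accuracy one, so clean accuracy cannot rank them.

### 4.3 Consequences for architecture search

The following corollaries are proved in Appendix C.

**Adversarial training.** Regard the $x_i$ as prototypes. Let $\mathcal D$ draw $i$ uniformly and return $(x_i+\zeta,y_i)$, with any noise satisfying $\|\zeta\|\le\rho/2$. Given $n$ samples from $\mathcal D$, consider the objective of Wu et al. (2024) with the worst-case adversary:

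$$
\widehat{\mathbb E}\Big[(1-\beta)\,\ell(yf(x))+\beta\max_{\|z-x\|\le\rho}\ell(yf(z))\Big],\qquad \ell(t)=\ln(1+e^{-t}). \tag{4}
$$

**Corollary 1.** *Let $\beta\in(0,1]$ and $n\le\beta2^S$. On the events of Theorems 1 and 2:*

*a) If $\rho^2\le c\Lambda/\lambda^5$, then with probability at least $1-\eta$ every global minimizer of (4) has robust test error at most $(CbP+\ln(1/\eta))/n$.*

*b) If $\rho^2\ge Cb\Lambda/\varepsilon$, then every choice of weights has robust test error at least $1/2-\varepsilon$.*

**Filter size.** Consider a ReLU CNN on standard Gaussian inputs with $d$ channels and $p$ pixels. It has $L\ge2$ hidden layers with $m\ge d$ channels, odd filter size $\kappa\le p$, zero padding, biases and any pattern of shortcuts. The output is a linear functional of the sum-pooled last layer. Here we put $S=N+L\kappa m^2+pm$.

**Corollary 2.** *Suppose that $d\ge C\lambda^3$, $Lm^2\ge CN\lambda^3$ and $b\ge C\lambda$. Put $\Lambda_{\rm CNN}=\min\{pd,\ L\kappa m^2/N\}$. With probability at least $1-2/S-e^{-N}$,*

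$$
c\Lambda_{\rm CNN}/\lambda^3\le\rho_*^2\le Cb\Lambda_{\rm CNN}.
$$

**Ranking across datasets.** Wu et al. (2024) observe that robust rankings transfer between datasets. In our model, the same score governs a range of spectra.

**Corollary 3.** *In the setting of Theorem 2, suppose that $P_0\le N\Lambda/2$. Let the inputs have law $\mathcal N(0,\Sigma)$, with eigenvalues $1=s_1\ge\dots\ge s_d\ge1/S$. Put $K=\lceil\Lambda\rceil$. With probability at least $1-2/S-e^{-N}$,*

$$
cKs_K/\lambda^5\le\rho_*^2\le Cb\sum_{j\le K}s_j .
$$

*For $s_j=j^{-a}$ with $0\le a<1$ and $b=\Theta(\lambda)$, this gives $\rho_*^2=\tilde\Theta(\Lambda^{1-a})$.*

## 5 Conclusion

The robust radius of an architecture on random data is, up to logarithms, the square root of a maximum flow. A parameter contributes to robustness only if enough input coordinates can reach it.

Our results have several limitations. They concern $\ell_2$ attacks and Gaussian prototypes. The positive results describe explicit weights and global minimizers, and we do not show that gradient descent finds them. Strided convolutions and identity edges without a parallel trainable edge are outside our model. Finally, the logarithmic gap in (3) is too large to predict benchmark accuracies, and we have not tested the score empirically.

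## Contents of the Appendix

- Appendix A proves Theorem 1 and Proposition 1.
- Appendix B proves Theorem 2.
- Appendix C proves the three corollaries.

## A Proof of the cut bound

### A.1 Auxiliary lemmas

**Lemma 1.** *Fix a family of at most $e^H$ Borel sets, each of Gaussian measure at least $e^{-J}$. Let $\rho^2=4J+4(2+H/N)/\varepsilon$. With probability at least $1-e^{-N}$, every set in the family meets the $\rho$-ball around $x_i$ for all but $\varepsilon N$ indices $i$.*

*Proof.* Every Borel set $A$ satisfies $\int e^{\operatorname{dist}(x,A)^2/4}\,d\gamma\le1/\gamma(A)$ (Maurey, 1991). So a fixed set of the family misses a given ball with probability at most $q=e^{-(2+H/N)/\varepsilon}$. A union bound over the family and over subsets of indices bounds the failure probability by $e^H2^Nq^{\varepsilon N}\le e^{-N}$. ∎

The next lemma handles the main difficulty: layers in $R_U$ may receive signals from behind the cut, and so depend on parameters that (2) does not count.

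**Lemma 2.** *Fix $U$. Write $R=R_U$, $K=1+\sum_{v\in U}m_v$ and $P_R=\sum_{u\in R}P_u$. There is a family of at most $e^{Cb(P_R+K)}$ sets, each of measure at least $e^{-CbK}$, such that every network with this architecture is constant on one of them.*

*Proof.* Treat the output as one more layer and add it to $U$. Then every edge out of a layer of $R$ ends in $R\cup U$.

Fix the weights. The map $z\mapsto(h_v(z))_{v\in U}$ takes at most $e^{CbK}$ values. Let $A$ be a level set of largest measure. Then $\gamma(A)\ge e^{-CbK}$, and $f$ is constant on $A$. It remains to count the sets $A$ that can occur.

A layer outside $R\cup U$ has no in-neighbor in $R$. By induction in topological order, every layer $v\notin R$ therefore takes a constant value $\bar h_v$ on $A$. Define a *pruned* network on $R\cup U$ by replacing each use of $h_u$, $u\notin R$, on the right side of (1) with $\bar h_u$. Call its layers $\tilde h_v$. We claim that

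$$
A=\{z:\tilde h_v(z)=\bar h_v\text{ for all }v\in U\}. \tag{5}
$$

On $A$ the replacement changes nothing, which gives one inclusion. Conversely, let $z$ belong to the right side. We show in topological order that $h_v(z)=\tilde h_v(z)$ for $v\in R$ and $h_v(z)=\bar h_v$ for $v\notin R$.

- If $v\in R\cup U$, its inputs are those of the pruned network. Hence $h_v(z)=\tilde h_v(z)$, and this equals $\bar h_v$ when $v\in U$.
- Otherwise its inputs are the constants that it receives on $A$. Hence $h_v(z)=\bar h_v$.

Thus $z\in A$, which proves (5).

The right side of (5) is specified by the weights on edges out of layers of $R$, the values $(\bar h_v)_{v\in U}$, and two vectors for each layer in $R\cup U$: its new bias and its constant shortcut term, if any. Each hidden $v\in R$ has an incoming edge from $R$ with at least $m_v$ weights, and $P_0\ge d$. So $\sum_{v\in R}m_v\le2P_R$, and the description has $O(P_R+K)$ entries. Each entry is a multiple of $2^{-2b}$ of magnitude $O(S2^{2b})$. Since $b\ge\lambda$, it has $e^{O(b)}$ possible values. ∎

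### A.2 Proof of Theorem 1 and Proposition 1

For Theorem 1, apply Lemma 2 to a minimizer $U$ of (2). Then apply Lemma 1 with $J=CbK$ and $H=Cb(P_R+K)$, and note that $K+P_R/N=\Lambda+1$.

For Proposition 1 we use the Gaussian waist theorem (Gromov, 2003; see Klartag, 2017). It states that every continuous $\Psi:\mathbb R^d\to\mathbb R^K$, $K\le d$, has a fiber whose $\rho$-neighborhood has Gaussian measure at least $\Pr[\|g\|\le\rho]$ for all $\rho>0$, where $g\sim\mathcal N(0,I_K)$. Since $\Pr[\|g\|>\sqrt K+t]\le e^{-t^2/2}$, the union bound of Lemma 1 applies with the same $q$. ∎

## B Proof of the flow bound

The network sends small blocks of coordinates along the flow, compares them with the stored examples, and takes a vote. We work in exact arithmetic until the last step.

### B.1 Auxiliary lemmas

Let $k=\lceil C\lambda\rceil$. Fix disjoint blocks of $k$ input coordinates, called *cells*. The restriction $x_{i,e}\in\mathbb R^k$ of example $i$ to cell $e$ is a *pattern*. There are at most $S^2$ patterns, and they are independent. By chi-square tail bounds, with probability at least $1-1/S$,

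$$
\text{all patterns have norm at most }2\sqrt k\text{ and pairwise distances at least }\sqrt k. \tag{6}
$$

We assume (6), and take $k$ large enough that $S^2e^{-k/32}\le0.01$.

A *matcher* for a set $T$ of patterns is a function $D$ that satisfies, for $\|z\|\le S$:

- $-0.1\le D(z)\le1.1$;
- $D(z)\ge0.9$ if $\operatorname{dist}(z,T)\le0.1$;
- $D(z)\le0.1$ if $\operatorname{dist}(z,T)\ge\sqrt k/2$.

Let $\chi(t)=\max\{0,1-|t|\}$, a linear combination of three ReLUs. A *feature* is the random function $z\mapsto\chi(\langle w,z\rangle+\xi)$, with independent $w\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,A^2)$, where $A=C\sqrt k$. Its law does not depend on $T$, so many matchers can share the same features.

**Lemma 3 (Matchers).** *There is an integer $\theta=\Theta(\lambda^3)$, $\theta\ge k$, with the following property. If $\theta|T|\le F\le S$, then with probability at least $1-S^{-3}$, some linear combination of $F$ independent features is a matcher for $T$, with all weights bounded by $S^C$.*

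*Proof.* For empty $T$ take $D=0$. Otherwise put $g(z)=\sum_{x\in T}e^{-\|z-x\|^2/2}$. By (6), $0\le g\le1.01$ everywhere. Also $g\ge0.98$ within distance $0.2$ of $T$, and $g\le0.01$ at distance at least $\sqrt k/4$ from $T$.

*The mean.* We have $\chi(t)=\int\hat\chi(a)e^{\mathrm iat}\,da$, where $\hat\chi(a)=(1-\cos a)/(\pi a^2)\ge0$. Let $\psi=\sum_{x\in T}\cos(\langle w,x\rangle+\xi)$. The Gaussian characteristic function gives

$$
\mathbb E\big[\psi\,\chi(\langle w,z\rangle+\xi)\big]=\int\hat\chi(a)e^{-A^2(a-1)^2/2}g(az)\,da=Z\,\bar g(z).
$$

Here $\bar g(z)=\mathbb E_{a\sim\nu}\,g(az)$, the probability density $\nu$ is proportional to $\hat\chi(a)e^{-A^2(a-1)^2/2}$, and $Z$ is its normalizing constant. The function $\hat\chi$ is bounded above, and bounded below on $[0,2]$. Hence $Z\ge c/A$ and $\nu(|a-1|>t)\le Ce^{-A^2t^2/2}$.

Choose the constant in $A$ so that $|a-1|\le1/(30\sqrt k)$ with $\nu$-probability at least $0.99$. For such $a$ and any $x\in T$, the bound $\|x\|\le2\sqrt k$ gives

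$$
\|z-x\|\le0.1\ \Rightarrow\ \|az-x\|\le0.2,\qquad
\|az-x\|<\tfrac{\sqrt k}4\ \Rightarrow\ \|z-x\|<\tfrac{\sqrt k}2 .
$$

So $0\le\bar g\le1.01$, with $\bar g\ge0.97$ within distance $0.1$ of $T$ and $\bar g\le0.03$ at distance at least $\sqrt k/2$.

*The fluctuation.* Let $D(z)$ be the average of $F$ independent copies of $\psi\,\chi(\langle w,z\rangle+\xi)/Z$. We have $|\psi|\le|T|$ and

$$
\mathbb E\psi^2\le\mathbb E\Big|\sum_{x\in T}e^{\mathrm i\langle w,x\rangle}\Big|^2=\sum_{x\in T}g(x)\le1.01|T|.
$$

Bernstein's inequality yields $\Pr[|D(z)-\bar g(z)|>0.04]\le2e^{-cF/(k|T|)}$ for each $z$.

Except with probability $S^{-4}$, all sampled $\|w\|$ and $|\xi|$ are at most $S$. Then $D$ and $\bar g$ are $S^C$-Lipschitz. A net of the ball of radius $S$ with a sufficiently small inverse-polynomial mesh has $e^{O(k\lambda)}$ points. With $\theta=\lceil Ck^2\lambda\rceil$, a union bound gives $|D-\bar g|\le0.05$ on the whole ball. ∎

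A *test* $\tau$ has a sign $y_\tau$, a set $B_\tau$ of cells and a threshold $t_\tau\ge|B_\tau|/2$. For each $e\in B_\tau$ it has a set $T_{\tau,e}$ of patterns from examples of label $y_\tau$, and a matcher $D_{\tau,e}$ for that set. The test *recognizes* example $i$ if $t_\tau=|B_\tau|/2$ and $x_{i,e}\in T_{\tau,e}$ for all $e\in B_\tau$. A collection of tests defines

$$
f(z)=\sum_\tau y_\tau\operatorname{ReLU}\Big(\sum_{e\in B_\tau}D_{\tau,e}(z_e)-t_\tau\Big). \tag{7}
$$

**Lemma 4 (Voting).** *Suppose that for each cell $e$, each pattern belongs to $T_{\tau,e}$ for at most $M$ tests. Suppose that the tests recognizing $i$ have $\sum|B_\tau|\ge Q$. Then $y_if(z)\ge Q/5$ whenever $\|z-x_i\|^2\le Q/(1000M)$.*

*Proof.* The ratio $Q/M$ is at most the number of cells, so all $\|z_e\|\le S$. Call $e$ *corrupted* if $\|z_e-x_{i,e}\|>0.1$. There are $J\le Q/(10M)$ corrupted cells.

A recognizing test with $J_\tau$ corrupted cells contributes at least $0.4|B_\tau|-J_\tau$ to $y_if(z)$. Each cell lies in at most $M$ recognizing tests, so together they contribute at least $0.4Q-MJ$. The other tests of sign $y_i$ contribute nonnegatively.

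For a test of sign $-y_i$, the ReLU is at most the number of its cells with $\operatorname{dist}(z_e,T_{\tau,e})<\sqrt k/2$. By (6), such a cell is corrupted, and $z_e$ is that close to only one pattern. So these tests subtract at most $MJ$ in total. Hence $y_if(z)\ge0.4Q-2MJ\ge Q/5$. ∎

A flow can be spread thinly over many layers, but a cell occupies whole neurons wherever it goes. The next lemma rounds the flow without a loss that grows with depth.

**Lemma 5 (Routing).** *Consider a flow of value $\Phi\ge8$. Suppose that each layer $u$ holds items with weights in $[0,1]$ and total weight at least $\delta_u$. Then there are $\lceil\Phi/8\rceil$ disjoint bundles of items, each of weight at least one, and a set of layers for each bundle, its route, such that:*

*a) A route contains the input and every layer holding an item of its bundle. Each hidden layer on a route has an in-neighbor on that route.*

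*b) Each layer $v$ lies on at most $2\phi_v+2\ln(4S)+1$ routes.*

*Proof.* Ignore layers with zero throughput. The *backward walk* moves from a hidden layer $v$ to $u$ with probability $\phi_{uv}/\phi_v$. Let $p_v(u)$ be the probability that the walk started at $u$ visits $v$. Flow conservation gives, by induction in reverse topological order,

$$
\sum_u\delta_u\,p_v(u)=\phi_v. \tag{8}
$$

Keep each item of $u$ independently, with probability $\delta_u$ divided by the total weight at $u$. Each kept item starts as a bundle. Process the layers in reverse topological order. At each layer, merge pairs of bundles of weight below one until at most one such bundle remains. Then, unless the layer is the input, move each bundle independently by one backward step. All weights stay below two. The route of a final bundle is the set of layers visited by its items, which gives a).

Fix $v$, and let $W_v$ be the total weight that visits it. Consider

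$$
Y=\prod_{\text{bundles}}\big(1+(\mathrm e-1)\,p_v(\text{position})\big)^{\text{weight}/2}.
$$

Merging leaves $Y$ unchanged. Before $v$ is processed, a move preserves the mean of $p_v(\text{position})$. The exponents are at most one, so $Y$ is a supermartingale by Jensen's inequality. Initially $\mathbb EY\le\exp((\mathrm e-1)\phi_v/2)\le\exp(\phi_v)$, by independence, (8), and $(1+x)^a\le1+ax$ for $a\in[0,1]$. When $v$ is reached, $Y\ge\exp(W_v/2)$. Markov's inequality gives

$$
\Pr[W_v\ge2\phi_v+2\ln(4S)]\le1/(4S).
$$

After the merging at $v$, at most $W_v+1$ bundles remain there. So b) holds for all layers with probability at least $3/4$.

The total kept weight has mean $\Phi$. By Chernoff's bound it is at least $\Phi/2$ with probability at least $1-\exp(-\Phi/8)>1/2$. In that case at least $(\Phi/2-1)/2\ge\Phi/8$ final bundles have weight at least one. Both events hold together with positive probability. ∎

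**Lemma 6 (Shortcuts).** *A ReLU architecture with any shortcuts can simulate a network on the same graph without shortcuts and with hidden widths $\lfloor m_v/2\rfloor-1$. The simulation is exact on inputs where the simulated activations are at most a given integer $V$, and its activations are at most $2SV$.*

*Proof.* Give every layer an *active* half and an *idle* half. Do this in topological order, so that $v$ and $u(v)$ have opposite active halves when $\alpha_v=1$. Let $h_v'$ be the simulated layer. We keep $(h_v',0)+c_v\mathbf 1$ in the active half and a constant $c_v'$ in the idle half. Later layers recover $h'_v$ by subtracting the last active coordinate.

If $\alpha_v=0$, take $c_v=c_v'=0$. Otherwise let $u=u(v)$. The shortcut adds a constant to the active half, so $c_v=c_u'$. On the idle half take $c_v'=c_u+V$ and use $\operatorname{ReLU}(c_v'-h_u)+h_u=c_v'$. ∎

### B.2 Proof of Theorem 2

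By Lemma 6 we may assume that there are no shortcuts. This divides the widths by at most $3$ and $\Lambda$ by at most $9$. We keep $S$ unchanged.

The output will be a signed sum of neurons in different layers. To collect it, each nonterminal hidden layer chooses one out-neighbor. Each hidden layer reserves two *tally* neurons, one per sign, which add the votes and tallies of the layers that chose it. These quantities are nonnegative, so ReLU passes them unchanged. The readout combines the tallies and votes of the terminal layers.

Fix a feasible flow of value $\Lambda$.

**Case 1: $\delta_0>\Lambda/2$.** Let $M_0=\sum_{0\to v}m_v$ and $q=\lceil4N/M_0\rceil$. Feasibility gives $\min\{d,dM_0/N\}\ge\Lambda/2$, and hence $d/q\ge\Lambda/16$.

Split each class into groups of at most $q$ examples, using at most $N/q+2\le M_0/4+2$ groups. Each group $G$ gets a neuron in a layer adjacent to the input. That neuron computes $\operatorname{ReLU}(\langle w_G,z\rangle-d/2)$, where $w_G=\sum_{i\in G}x_i$, and votes for the label of $G$.

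By Gaussian and chi-square tail bounds, with probability at least $1-1/S$, all $G$ and $i$ satisfy $\|x_i\|\le2\sqrt d$ and

$$
\|w_G\|\le2\sqrt{qd},\qquad \big|\langle w_G,x_i\rangle-d\,\mathbb 1[i\in G]\big|\le C\sqrt{qd\lambda}\le d/8 .
$$

A perturbation of norm $\sqrt{d/q}/16$ changes each inner product by at most $d/8$. So the neuron of the correct group outputs at least $d/4$, and all others output zero. The squared radius is at least $c\Lambda$.

**Case 2: $\delta_0\le\Lambda/2$.** Let $\mu=\lceil C\lambda\rceil$.

*Step 1: Allocating neurons.* A *slot* consists of $3\theta$ neurons, enough for $\theta$ features. Each hidden layer $v$ reserves $a_v=\lfloor m_v/(12\theta)\rfloor$ slots. For each level $j\in\{0,\dots,\lambda-1\}$ it also reserves $n_v=\lfloor m_v/(4\lambda)\rfloor$ test neurons. Slots and tests use at most half of the layer, and $n_v\ge2\mu$. Give each slot of $u$ the weight

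$$
\omega_u=\min\Big\{1,\ \frac1{4\mu N}\sum_{v:\,u\to v}n_v\Big\}.
$$

Since $a_u\ge m_u/(24\theta)$ and $n_v\ge m_v/(8\lambda)$,

$$
a_u\omega_u\ge\frac{\min\{m_u,P_u/N\}}{768\,\theta\lambda\mu}\ge\frac{\delta_u}{768\,\theta\lambda\mu}.
$$

*Step 2: Routing cells.* Set $\delta_0$ to zero and divide the flow by $768\,\theta\lambda\mu$. The new value is $\Phi=\Theta(\Lambda/\lambda^5)$, and $\Phi\ge8$. Lemma 5, with slots as items, gives $n=\lceil\Phi/8\rceil$ bundles. Since $kn\le\Lambda\le d$, each bundle can be assigned its own cell.

Carry each cell $e$ along its route as $(\operatorname{ReLU}(z_e),\operatorname{ReLU}(-z_e))$. In layer $v$ this uses at most

$$
2k\Big(\frac{2m_v}{768\,\theta\lambda\mu}+2\ln(4S)+1\Big)\le\frac{m_v}4
$$

neurons. By Lemma 5a), every slot of the bundle can read $z_e$ from an in-neighbor. It computes $\theta$ independent features of $z_e$.

*Step 3: Assigning cells to tests.* Let $q_{e,v}$ be the number of slots of cell $e$ in the in-neighbors of $v$. Each bundle has weight at least one, so

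$$
\sum_vn_vq_{e,v}\ge4\mu N. \tag{9}
$$

A test $\tau$ of level $j$ in layer $v$ has *size* $q_\tau=\min\{2^j,N\}$. It is *eligible* for $e$ if $2^j\le q_{e,v}<2^{j+1}$. The sizes of the eligible tests sum to at least $2\mu N$. Indeed, if one of them has size $N$, then so do all $n_v\ge2\mu$ tests of its level and layer. Otherwise the claim follows from (9).

For each $e$, select a minimal set of eligible tests whose sizes sum to at least $2\mu N$. The sum is then at most $(2\mu+1)N$. Let $B_\tau$ be the set of cells that selected $\tau$, and put $t_\tau=|B_\tau|/2$.

*Step 4: Assigning examples to tests.* Independently for each $\tau$, draw a uniform sign $y_\tau$ and a uniform set of $q_\tau$ indices. Let $I_\tau$ consist of those drawn indices that have label $y_\tau$. Then $\Pr[i\in I_\tau]=q_\tau/(2N)$.

For each pair $(i,e)$, the number of tests with $i\in I_\tau$ and $e\in B_\tau$ is a sum of independent Bernoulli variables, with mean in $[\mu,\mu+1/2]$. By Chernoff's bound and a union bound, there is an outcome in which all these counts lie in $[\mu/2,2\mu]$. Fix it, and put $T_{\tau,e}=\{x_{i,e}:i\in I_\tau\}$.

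*Step 5: Voting.* A test in layer $v$ sees $\theta q_{e,v}\ge\theta|T_{\tau,e}|$ features of each cell $e\in B_\tau$. There are at most $S^2$ pairs $(\tau,e)$. By Lemma 3, some outcome of the features supplies all the matchers at once. Each test is then a single neuron, and the network computes (7).

Lemma 4 applies with $M=2\mu$ and $Q=n\mu/2$. It gives margin at least $1/5$ at squared radius $n/4000\ge c\Lambda/\lambda^5$.

**Precision.** In both cases, all weights and all activations on the balls are bounded by $S^C$. Carrying and tallying use only the weights $0$ and $\pm1$, so they are exact in $\mathbb Q_b$. Rounding errors arise only at the input, the features and the tests. They change the output by at most $S^C2^{-b}$, whatever the depth. For $b\ge C\lambda$ the margin remains at least $1/10$. Multiply the readout by $10S$ and apply Lemma 6 to the rounded network. ∎

## C Proofs of the corollaries

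### C.1 Proof of Corollary 1

For a), every training ball lies within distance $3\rho/2$ of its prototype. The network of Theorem 2 therefore has objective value at most $e^{-S}$. One robust training error costs at least $\beta\ln2/n>e^{-S}$, so a global minimizer makes none. There are at most $e^{CbP}$ networks. A network with robust test error above $t$ makes no robust training error with probability at most $e^{-nt}$. A union bound finishes the proof.

For b), every test ball contains the ball of radius $\rho/2$ around its prototype. Apply Theorem 1. ∎

### C.2 Proof of Corollary 2

*Upper bound.* With probability at least $1-1/S$, all inputs lie within $2\sqrt{pd}$ of the origin, so $\rho_*^2\le4pd$. There are at most $e^{CbL\kappa m^2}$ networks, and each is constant on a set of measure at least $e^{-Cb}$. Lemma 1 with $\varepsilon=1/5$ gives $\rho_*^2\le CbL\kappa m^2/N$.

*Lower bound.* Lemma 6 applies at each pixel, so we may drop the shortcuts and use $m'\ge m/3$ channels. Choose integers $1\le n\le d/(72\theta)$ and $1\le n'\le\lfloor p/\kappa\rfloor$. Fix $n$ disjoint groups of $k$ input channels, and $n'$ disjoint windows of $\kappa$ consecutive pixels. A cell is a channel group at one pixel.

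Every layer carries all $n$ groups, using the central filter tap. It also computes $a=\lfloor m'/(12\theta n)\rfloor\ge m'/(24\theta n)$ slots of features for each group. Each of the layers $2,\dots,L$ reserves $\lfloor m'/4\rfloor$ test filters.

Distribute the $Nn'$ pairs (example, window) among the test filters, so that each filter stores at most $a$ pairs, all of one label. This is possible if $nn'\le cLm^2/(\theta N)$. By the hypotheses, we can satisfy this constraint with $nn'\kappa\ge c\Lambda_{\rm CNN}/\lambda^3$.

A filter applied at a position is a test with threshold $n\kappa/2$. Its cells are those in its receptive window, excluding padding. At each offset and channel group, it matches the patterns that its stored pairs have at that offset and group. Lemma 3 supplies all these matchers at once.

A pattern occurs in at most one stored pair, at one offset. Together with a cell, it therefore determines both the filter and the position. So Lemma 4 applies with $M=1$. Each example is recognized by at least $n'$ tests with $n\kappa$ cells each, so we may take $Q=nn'\kappa$. Tallies at each pixel, followed by sum pooling, compute (7). Rounding is handled as in Appendix B.2. ∎

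### C.3 Proof of Corollary 3

*Upper bound.* Write $x_i=x_i'+x_i''$, where $x_i'$ is the component in the top $K$ eigendirections. With probability at least $1-1/S$, all $\|x_i'\|^2\le C\lambda\sum_{j\le K}s_j$. The adversary first removes $x_i'$.

We can write $x_i''=Eg_i$, with $g_i$ standard Gaussian and $\|E\|_2\le\sqrt{s_K}$. The proof of Theorem 1 applies unchanged to $g\mapsto f(Eg)$, with $\varepsilon=1/5$. The resulting perturbations of $x_i''$ have squared norm at most $CbKs_K\le Cb\sum_{j\le K}s_j$.

*Lower bound.* Since $\delta_0\le P_0/N\le\Lambda/2$, we can use Case 2 of Appendix B.2. (When removing shortcuts, divide the original maximum flow by $9$, which keeps it feasible.) That construction reads only $kn\le K$ input coordinates, and reads them linearly. Replace them by the top $K$ principal components, each scaled to unit variance. These are independent standard Gaussians, and the map producing them is $s_K^{-1/2}$-Lipschitz. The guaranteed squared radius is therefore multiplied by $s_K$. Since $s_K\ge1/S$, the weights remain bounded by $S^C$ and the rounding error by $S^C2^{-b}$. ∎
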